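# Approximating Crossing Costs on a Planar Map: Subadditive Tariffs and Non-Self-Crossing Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *shortest path problem with crossing costs* (SPPCC), the model of Blanco et al. for flight planning with overflight fees. We assume pairwise disjoint regions with non-decreasing subadditive tariffs. This covers any mixture of linear, flat-rate and concave tariffs, on flown or great-circle distance. For fixed $\varepsilon>0$ and $\nu$, we compute in polynomial time a route within a factor $1+\varepsilon$ of every path whose ground track is a simple curve on a map of connected countries and which enters each country with a non-linear tariff at most $\nu$ times. The network need not be planar, and a fixed number of countries may have arbitrary non-decreasing tariffs. The route is a walk in general and a path in acyclic networks. Unless P=NP, none of subadditivity, the simple track and the bound on entries can be dropped.

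The proof rests on a structure theorem. In a planar graph consisting of a Hamilton path and a weighted matching, deleting an $\varepsilon$-fraction of the matching's weight, and no path edge, suffices to reach treewidth $2^{O(1/\varepsilon)}$. This exponential bound is best possible.

## 1 Introduction

In the SPPCC of Blanco, Borndörfer, Hoàng, Kaier, Schlechte and Schlobach [3], a path pays the weights of its arcs and a fee to every region it uses. The fee depends on the total distance attributed to the region. Under a non-linear tariff, the visits to one region cannot be priced independently, however far apart they lie along the path.

The algorithms in [3] treat the tariff models one at a time. For disjoint regions, they solve linear tariffs in polynomial time, handle flat rates by Branch & Bound, and give an FPTAS for a single region with a step tariff. Subsequent work [4] replaces crossing costs by arc costs. A real flight meets many different tariffs at once. In the abstract model no good guarantee is possible for this mixture, since flat rates already contain the minimum label path problem [10]. However, that model ignores that countries are connected and that a flight normally does not cross its own track.

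We show that these two facts make the mixed problem approximable. Call a path *plain* if its ground track is a simple curve on a map of disjoint connected countries. Our contributions are as follows.

- For disjoint regions with non-decreasing subadditive tariffs:
  1. The *Segment-Merging Algorithm*, which is polynomial for fixed $\varepsilon$. It finds a walk of cost at most $(1+\varepsilon)c(p)+\varepsilon\rho(p)$ for every plain path $p$. Here $c(p)$ is the cost of $p$, and $\rho(p)$ counts each non-linear fee once for every re-entry.
  2. Consequently, a $(1+\varepsilon)$-approximation against plain paths with boundedly many entries per non-linear region. A fixed number of regions may violate subadditivity.
- For planar graphs formed by a Hamilton path and a weighted matching:
  1. A proof that deleting an $\varepsilon$-fraction of the matching's weight suffices to reach width $2^{O(1/\varepsilon)}$.
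  2. A matching lower bound of $2^{\Omega(1/\varepsilon)}$.
- For the hypotheses of the approximation scheme:
  1. Proofs that subadditivity, plainness and the bound on entries are each necessary unless P=NP.
  2. A proof that the exponent of the running time must depend on $\varepsilon$ unless FPT=W[1].

Subadditivity means that splitting a bill never saves money. Schöbel and Urban [15] study it for public transport fares as the no-stopover property. Connected regions have been used before for flat rates. Kumar et al. [11, 12] obtain a constant factor in undirected planar graphs, allowing overlaps and any number of entries. That setting is incomparable with ours, in which the network is directed and may have crossing airways, flight levels and time layers.

The closest structural result is due to Cohen-Addad, Colin de Verdière, Klein, Mathieu and Meierfrankenfeld [5]. They contract an $\varepsilon$-fraction of a connected subgraph to obtain branchwidth logarithmic in the size of the graph. Lemma 4 adapts their idea in dual form, and by itself it would give only quasi-polynomial time. Baker's technique [2] gives constant width but cuts the path. Our main work is to reach constant width while keeping the path intact.

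Section 2 defines the model, Section 3 presents the algorithm, and Section 4 gives the lower bounds. The structure theorem is proved in Appendix A.

## 2 Combinatorial Model

Let $D=(V,A)$ be a digraph with distinct nodes $s,t$, arc weights $\varphi_a>0$ and distances $d:V\times V\to[0,\infty)$. The *regions* $\mathcal R=\mathcal R^G\,\dot\cup\,\mathcal R^F$ partition $A$. Each region $R$ has a non-decreasing *tariff* $f_R:[0,\infty)\to[0,\infty)$. All data are rational, tariffs can be evaluated in polynomial time, and $N$ is the input size.

A *route* is an $(s,t)$-walk. A *visit* is a maximal non-empty subwalk inside one region $R$. The distance of a visit from $u$ to $v$ is $d(u,v)$ if $R\in\mathcal R^G$, and the sum of $d$ over its arcs if $R\in\mathcal R^F$. Let $\nu_R(p)$ be the number of visits of $p$ to $R$. The fee $\gamma_R(p)$ is $f_R$ evaluated at their total distance, or $0$ if there are none. As in [3],
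$$c(p)=\sum_{a\in p}\varphi_a+\sum_{R\in\mathcal R}\gamma_R(p).$$

Every region is given with one of three labels:

- *linear*, which requires $f_R(x)=\alpha_Rx$;
- *subadditive*, which requires $f_R(x+y)\le f_R(x)+f_R(y)$ for all $x,y\ge0$;
- *exceptional*, which requires nothing further.

Flat rates, concave tariffs and prices per started block of distance are subadditive. The *re-entry surcharge* of $p$ is
$$\rho(p)=\sum_{R\text{ labeled subadditive}}(\nu_R(p)-1)\,\gamma_R(p).$$

**Definition 1.** A *drawing* assigns pairwise disjoint connected open subsets $\Omega_R$ of the sphere to the regions, and a position to each node. It represents each arc $a\in R$ by a polygonal curve between the positions of its ends, with interior in $\Omega_R$. Arcs may cross, and nodes may share a position. An $(s,t)$-path is *plain* if its curve is simple in some drawing.

**Example 1.** Suppose that $p$ visits $R,R',R,R'$ in this order and that the flat rates are $5$ and $7$. Its fees total $12$. Pricing each visit separately gives $24$, and the difference is $\rho(p)=12$.

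If every arc is drawn strictly from left to right in a planar chart, then all paths are plain. Our algorithm does not need the drawing.

## 3 Algorithms

The idea is to divide the visits to each region into small groups and to bill each group separately. By subadditivity, this never underestimates the cost. We show that a plain path has a cheap grouping that can be assembled while only a bounded number of route segments are open.

### 3.1 Structure Theorem

A *diagram* is a simple plane graph $H$ consisting of a Hamilton path $P$ and a matching of further edges, called *chords*. The ends of $P$ have no chords. An *atom* is the pair of ends of a chord, or a vertex without a chord.

A *hierarchy* is a rooted binary tree whose leaves are the atoms. A *cluster* is the union of the atoms below a node. The *order* of a vertex set is the number of edges of $P$ leaving it. The *width* of $H$ is the minimum, over all hierarchies, of the largest order of a cluster. Thus it is the carving-width of $H$ with its chords contracted, and width $W$ implies treewidth $O(W)$.

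**Theorem 1.** *There is an absolute constant $b$ such that the following holds for $0<\varepsilon\le1$. In every diagram with non-negative chord weights of total $w$, one can delete chords of weight at most $\varepsilon w$ so that the width becomes at most $2^{b/\varepsilon}$.*

The proof is in Appendix A.

### 3.2 Pricing a Group of Visits

A *group* is a list of visits to one region $R$. Its *price* is its total arc weight plus $f_R$ of its total distance. We price groups by rounding as in [9], which extends the single-region FPTAS of [3].

**Lemma 1.** *Given $R$, $\delta\in(0,1]$ and at most $L$ pairs $(u_i,v_i)$ with $u_i\ne v_i$, one can find a group with these ends whose price is within a factor $1+\delta$ of the minimum, if such a group exists. The time is polynomial in $N$, $L$ and $1/\delta$.*

*Proof.* If $R\in\mathcal R^G$, the ends determine the fee, and we take shortest paths in $R$.

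Otherwise, take one copy of $R$ for each pair, and identify $v_i$ in copy $i$ with $u_{i+1}$ in copy $i+1$. An optimal group is a path in this graph. Let $n$ be the number of nodes and $\varphi^*$ the weight of that path. By trying powers of two, we may assume that we know $B$ with $B\le\varphi^*\le2B$.

Round the weights up to multiples of $\delta B/n$. For each such multiple up to $3B$, compute by dynamic programming a path of minimum distance whose rounded weight is at most that multiple. One of these paths has weight at most $\varphi^*+\delta B$ and distance at most that of the optimal group. Since $f_R$ is non-decreasing, the cheapest candidate suffices. ∎

### 3.3 Segment-Merging Algorithm

A *port* is a triple $(v,R,R')$ with $v\in V$ and distinct $R,R'\in\mathcal R\cup\{*\}$. A visit from $u$ to $v$ in $R$ runs from a port $(u,R^-,R)$ to a port $(v,R,R^+)$. The symbol $*$ marks the ends of the route. A *segment* is a sequence of visits joined at identical ports. Consecutive visits therefore lie in different regions and never fuse.

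A *state* $(\sigma,J,m)$ consists of a list $\sigma$ of at most $L$ port pairs, a set $J$ of at most $\kappa$ exceptional regions, and an integer $m\le|V|$. It stores the cheapest family found so far of segments with ends $\sigma$ whose visits are divided into $m$ groups. Each region in $J$ has exactly one group, and other exceptional regions have none. The value of a family is the sum of its group prices.

**Algorithm 1** Segment-Merging Algorithm

Input: an instance and parameters $L,\kappa,\delta$. Output: a route.

1. For every region and every list of at most $L$ pairs of entry and exit ports of that region, apply Lemma 1 and update the corresponding state with $m=1$.
2. For $m=2,\dots,|V|$, consider all pairs of filled states with $m_1+m_2=m$, $J_1\cap J_2=\emptyset$ and $|J_1\cup J_2|\le\kappa$. Try every way of ordering their segments and joining them at identical ports into at most $L$ segments. Update the resulting state.
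3. Return the cheapest stored family that consists of one segment from a port $(s,*,\cdot)$ to a port $(t,\cdot,*)$.

Assembling a word from boundedly many segments is familiar from split-width [7]. What needs proof is that a constant $L$ suffices.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\kappa\ge0$, and consider an instance with disjoint regions labeled as in Section 2. For suitable $L$ and $\delta$, Algorithm 1 runs in time $N^{2^{O(1/\varepsilon)}+O(\kappa)}$. For every plain path $p$ with at most $\kappa$ visits to exceptional regions in total, its output $q$ satisfies*
$$c(q)\le(1+\varepsilon)\,c(p)+\varepsilon\,\rho(p).$$

*Proof.* Set
$$\delta=\varepsilon/4,\qquad g=\lceil1/\delta\rceil,\qquad W=\lceil2^{b/\delta}\rceil,\qquad L=\min\{|V|,\,(2g+1)W+\kappa+1\}.$$
There are $N^{O(L+\kappa)}$ states and transitions, which gives the running time. The visits of $q$ are exactly those of its groups. Each exceptional region has at most one group, and all other tariffs are subadditive. Hence $c(q)$ is at most the stored value. It remains to bound that value.

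*The diagram.* Fix a drawing in which the track of $p$ is simple. Let $R$ be labeled subadditive and have $\nu_R(p)\ge2$. Since $\Omega_R$ is open and connected, it contains a simple polygonal curve that crosses every visit to $R$ and meets the track in finitely many transversal crossings, away from the nodes. All these crossings lie on visits to $R$.

The pieces of this curve between consecutive crossings connect all visits to $R$. Select $\nu_R(p)-1$ pieces that form a spanning tree on the visits, and move shared ends slightly apart along the track. These are the chords of $R$, and each gets weight $\gamma_R(p)$. Chords of different regions are disjoint.

As vertices take the chord ends, the starting points of the visits, the point $t$, and one more point between any two consecutive ones. This gives a diagram of total weight $\rho(p)$. Apply Theorem 1 with $\delta$, and let $z_R$ be the number of deleted chords of $R$.

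*The groups.* The visits and surviving chords of a visited subadditive region $R$ form $z_R+1$ trees. Walk around each tree, using each edge twice, and list its visits in the order in which their starting points first appear. Cut a list of length $x$ into $\lceil x/g\rceil\le1+\delta(x-1)$ consecutive groups of size at most $g$. Then $R$ has at most $1+z_R+\delta(\nu_R(p)-1)$ groups, each with fee at most $\gamma_R(p)$.

Each visit to a linear region forms its own group. All visits to an exceptional region form one group. The total price is at most $c(p)+2\delta\rho(p)$.

*The assembly.* Assign each group to the starting point of one of its visits, and take a hierarchy of width at most $W$. For a cluster $X$, let $U_X$ be the set of visits starting in $X$. Let $U'_X$ be the set of visits whose group is assigned to a point of $X$.

The set $U_X$ forms at most $W+1$ segments of $p$. The two sets differ only in groups that have starting points both inside and outside $X$. For such a group in a subadditive region, its stretch of the walk around the tree contains an edge of $P$ leaving $X$. Each edge lies on at most two stretches. Thus the sets differ in at most $2Wg+\kappa$ visits. Since $p$ also has fewer than $|V|$ visits, $U'_X$ forms at most $L$ segments.

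By Lemma 1 and induction on the hierarchy, the state describing a non-empty $U'_X$ has value at most $1+\delta$ times the price of its groups. At the root we obtain
$$c(q)\le(1+\delta)\bigl(c(p)+2\delta\rho(p)\bigr)\le(1+\varepsilon)c(p)+\varepsilon\rho(p).\qquad∎$$

The output is a path if $D$ is acyclic. If all great-circle tariffs are constant, it can be made a path by removing cycles, which does not increase the cost. Otherwise it may repeat nodes.

**Corollary 1.** *Fix $\varepsilon>0$, $\nu$ and the number of exceptional regions. For disjoint regions, one can find in polynomial time a route within a factor $1+\varepsilon$ of every plain path with at most $\nu$ visits to each region not labeled linear. In particular, there is a PTAS for the instances in which some optimal route is such a path.*

*Proof.* Such paths satisfy $\rho(p)\le(\nu-1)c(p)$. Apply Theorem 2 with $\min\{\varepsilon,1\}/\nu$, and with $\kappa$ equal to $\nu$ times the number of exceptional regions. ∎

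## 4 Complexity Analysis

The instances in Propositions 1–4 are acyclic, and their arc weights sum to less than $1/2$. A *free* region has tariff zero, and the other regions are *charged*.

**Proposition 1.** *Suppose that all charged regions have flat rates, and that every route is plain and visits each charged region at most twice. The SPPCC remains NP-hard. Unless FPT=W[1], it has no $(1+\varepsilon)$-approximation in time $F(\varepsilon)N^{O(1)}$ for computable $F$.*

*Proof.* In Grid Tiling we are given sets $S_{ij}\subseteq[n]^2$ for $i,j\in[k]$. We seek $(a_{ij},b_{ij})\in S_{ij}$ such that $a_{ij}$ is constant in each column and $b_{ij}$ is constant in each row. This problem is NP-hard, and W[1]-hard for the parameter $k$ [6].

Draw a $k\times k$ array of cells. On the border between cells $(i,j)$ and $(i+1,j)$, place disjoint small squares $R_{i,j,a}$ for $a\in[n]$, each with flat rate $1$. The rest of the map is one free region.

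Routes traverse the rows in alternating directions. Between neighboring cells of a row there is one node for each value $b$, all at the same position. For each $(a,b)\in S_{ij}$, a private subpath crosses cell $(i,j)$ as a simple curve between the nodes for $b$. It passes through $R_{i-1,j,a}$ and $R_{i,j,a}$, where these exist, and through no other square. Consecutive rows are connected through a single node outside the array.

Every route is plain. Its fees total $k(k-1)$ if its choices solve the instance, and at least $k(k-1)+1$ otherwise. The value $\varepsilon=1/(2k^2)$ distinguishes these cases. ∎

**Proposition 2.** *With two-step tariffs, approximating the SPPCC within any constant factor is NP-hard, even if every route is plain and visits each charged region at most twice.*

*Proof.* Modify the previous construction. The subpath for $(a,b)$ now passes through $R_{i,j,a}$ and through all $R_{i-1,j,a'}$ with $a'\ne a$, flying distance $1$ in each. The tariff is $0$ on $[0,1]$ and a large number $M$ above $1$. A route pays no fee exactly if it solves the instance. ∎

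**Proposition 3.** *Without plainness, approximating the SPPCC within any constant factor below $2$ is NP-hard, even if all charged regions have flat rates and every route visits each of them at most twice.*

*Proof.* In Label Cover, each vertex of a graph with edge set $E$ chooses a label, which determines a value on each incident edge. An edge is satisfied if its two values agree. For every $\eta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which at most $\eta|E|$ edges can be satisfied [13].

Create a region with flat rate $1$ for each pair of an edge and a value. Put one gadget per vertex in series, with one branch per label. A branch passes through the regions that its label determines, with free arcs in between. The fees equal $2|E|$ minus the number of satisfied edges. ∎

**Proposition 4.** *Without a bound on the number of visits, approximating the SPPCC within any constant factor is NP-hard, even if all tariffs are concave and every route is plain.*

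*Proof.* We reduce from Set Cover [8]. Each set is a vertical strip with tariff $\min\{x,1\}$ on flown distance. Each element is a horizontal row. The rows are traversed in alternating directions and are joined in free regions at the two sides.

A row has one branch for each set containing its element. The branch crosses all strips, with distance $1$ in the strip of that set and $0$ elsewhere. The fees count the distinct sets chosen. ∎

Finally, the exponential bound in Theorem 1 cannot be improved.

**Theorem 3.** *For every $j\ge1$, there is a weighted diagram that retains a $3^j\times3^j$ grid minor, and hence width $\Omega(3^j)$, whenever at most a $1/(2j+1)$ fraction of its chord weight is deleted.*

*Proof.* Let $m=3^j$ and $\varepsilon=1/(2j+1)$. A *box* is a rectangle that $P$ crosses in parallel horizontal *lanes*. To expand a box, place the following in it, side by side:

1. one chord between every two neighboring lanes;
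2. $m$ new boxes, each across all lanes;
3. for each set $J$ of consecutive lanes, a Z-shaped fold of these lanes, with a new box of $3|J|$ lanes across the three layers of the fold.

Start with a one-lane box and expand all boxes in rounds, indefinitely. Suppose that no finite stage has a weighting as claimed. By the minimax theorem, each stage has a random chord set that contains each chord with probability at most $\varepsilon$ and whose deletion leaves no $m\times m$ grid minor. By compactness, there is one random set $Z$ that has these properties for all stages.

A *band* is a set $J$ of consecutive lanes of a box. Its successors are the bands formed by the same lanes in the boxes of item 2, and in each layer of each fold that contains $J$. Descendants are obtained by taking successors zero or more times. A band is *broken* if, for some two of its neighboring lanes, $Z$ contains all chords that join them inside its box. All descendants of a broken band are broken.

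Let $\beta(\sigma)$ be the supremum of the probability of being broken over the descendants of $\sigma$. It is $0$ for the initial band. Given $\sigma$ and $\eta>0$, choose a descendant $\sigma'$ that is broken with probability at least $\beta(\sigma)-\eta$. For each descendant of $\sigma'$, the probability that it is broken while $\sigma'$ is not is at most $\eta$.

Let $\sigma''$ consist of all lanes of the box across the fold of $\sigma'$. Each descendant of $\sigma''$ is made of three descendants of $\sigma'$, with two further pairs of neighboring lanes between them. Each of these pairs has a chord from item 1. Therefore
$$\beta(\sigma'')\le\beta(\sigma)+3\eta+2\varepsilon.$$

After $j$ steps we have a band with $m$ lanes and $\beta\le2j\varepsilon+3j\eta$. Choose $\sigma'$ for this band as before. Its $m$ successors from item 2 are all unbroken with probability at least $1-2j\varepsilon-(3j+m)\eta$, which is positive for small $\eta$. Contracting each lane in each of these $m$ boxes gives an $m\times m$ grid minor that avoids $Z$, a contradiction. ∎

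## 5 Conclusions

For plain paths, the error caused by re-entering subadditive regions can be reduced to any fixed fraction of the re-entry surcharge in polynomial time. Table 1 summarizes the consequences. The running time is far from practical. Theorem 3 shows that an exponent polynomial in $1/\varepsilon$ cannot come from improving Theorem 1, and we leave open whether another method achieves it.

Table 1: Results for disjoint regions with non-decreasing tariffs

| Tariffs | Optimal route plain | Visits per non-linear region | Result |
|---|---|---|---|
| Subadditive, with $O(1)$ exceptions | yes | $O(1)$ | PTAS (Corollary 1) |
| Flat | yes | $\le2$ | NP-hard; no EPTAS unless FPT=W[1] (Proposition 1) |
| Two-step | yes | $\le2$ | Any constant factor is NP-hard (Proposition 2) |
| Flat | not required | $\le2$ | Any constant below 2 is NP-hard (Proposition 3) |
| Concave | yes | unbounded | Any constant factor is NP-hard (Proposition 4) |

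## A Appendix

We prove Theorem 1 by repeatedly reducing the width from $K$ to $\sqrt K$, each time deleting an $O(1/\log K)$ fraction of the weight. One reduction organizes the diagram into nested ribbons (A.1), makes the ribbons thin (A.2), and orders the subribbons of each ribbon (A.3 and A.4).

The notation here is independent of the SPPCC. We write $w$ for the total chord weight and fix an integer $k\ge2$. The *cutwidth* of a vertex ordering is the largest number of edges leaving a prefix. Its minimum over all orderings is the cutwidth of the graph, which is at least the treewidth. We use two published results.

- **Bond carvings** [16]. A carving is a tree with inner nodes of degree three whose leaves are the vertices of a graph. Its width is the largest weight of a cut defined by a tree edge. A 2-connected graph with non-negative integer edge weights has a carving of minimum width in which both sides of every such cut induce connected subgraphs.
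- **Planar grid theorem** [14]. A planar graph without an $r\times r$ grid minor has treewidth $O(r)$.

### A.1 Nested Ribbons

Each chord end lies on the left or the right side of $P$. Consider a partition of $V(H)$ into subpaths of $P$, called *cells*.

- A chord is *long* if it joins different cells.
- A *link* is the non-empty set of all chords joining a given side of one cell to a given side of another cell.
- A link is *monotone* if its chords appear in the same or in the opposite order along the two cells.
- A *transversal* is a walk along cells and links in which consecutive links use opposite sides of their common cell. For a *closed* transversal, this is required cyclically.

The partition is *tidy* if all links are monotone and each side of each cell belongs to at most one link. Its cells and links then form paths and cycles, which we call *open* and *cyclic ribbons*. As a graph, a ribbon consists of its cells and its long chords. Its vertex set is a union of atoms.

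**Observation.** *Let $q$ disjoint paths be joined by monotone links in the pattern of a forest. Their vertices can be given real times, strictly monotone along each path, such that two vertices have the same time exactly if a chord of these links joins them. In particular, the graph has cutwidth at most $q+1$.*

Indeed, process each tree from a root. The link to the parent prescribes a monotone sequence of times on a path, and the other times can be filled in with new values. Now sort by time.

**Lemma 2.** *Let $H$ have width at most $K$, where $K\ge2$. After deleting chords of weight at most $2w/k$, there are tidy partitions $\mathcal Q_0,\dots,\mathcal Q_\ell$ such that:*

1. *$\mathcal Q_0$ has one cell, and $\mathcal Q_\ell$ consists of singletons;*
2. *$\mathcal Q_{i+1}$ splits each cell of $\mathcal Q_i$ into at most $S=(Kk)^{O(k)}$ cells;*
3. *every ribbon with $c$ cells has cutwidth $O(ck)$.*

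*These properties survive further deletions of chords.*

*Proof.* **Step 1: pieces.** We may assume that there is a chord. Contracting all chords gives a connected loopless plane graph. Add auxiliary edges in its faces to make it 2-connected, and draw them in $H$ as well. Give them weight $0$, and give the edges of $P$ weight $1$.

Take a bond carving of width at most $K$, rooted at the leaf of one end of $P$. Its clusters are the sets below its edges. A *piece* is a cluster or the non-empty difference of two nested clusters. A piece has order at most $2K$, and its complement has at most two components when auxiliary edges are included.

Given $q\ge1$ atoms in a piece, we can partition it into $O(q)$ pieces that include these atoms. To see this, mark their leaves and the nodes that define the piece. Close the marks under lowest common ancestors, and also mark the children of all resulting branching nodes. For each marked node, take its cluster minus the clusters of its marked proper descendants, and keep the non-empty sets inside the given piece.

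We construct successively finer partitions into pieces, called *levels*. Level 1 consists of the two ends of $P$, as singletons, and the rest. The *strands* of a piece are the maximal subpaths of $P$ in it. A piece has at most $K$ strands.

In Steps 2–5 we treat one piece $Y$ of level $g$, other than the ends of $P$. In these steps we ignore chords with both ends in the same strand. A remaining chord is *young* if its ends lay in the same strand at level $g-1$. At level 1 all chords are ignored.

**Step 2: the shape of a piece.** Contract each component of the complement of $Y$ to a *pole*. Remove the auxiliary edges and the edges inside these components. Each strand, with its two boundary edges, is now a loop at a pole or a *through strand* between two poles $o_1,o_2$. If there are two poles, there is a through strand, because $P$ is connected.

The poles and strands therefore form a connected plane graph. Its faces are discs, each side of a strand is an interval of one face boundary, and the chords in a face do not cross. This gives:

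> (a) Every link is monotone, and distinct links on the same side of a strand occupy disjoint intervals.

Orient the through strands $S_1,\dots,S_c$ from $o_1$ to $o_2$, and number them cyclically so that $S_{i+1}$ is to the right of $S_i$. If $c\ge2$, let $B_i$ be the set of chords joining $S_i$ to $S_{i+1}$ in the sector between them. These chords preserve order. We say that $Y$ has a *tube* if $c\ge2$ and all $B_i$ are non-empty.

> (b) Every closed transversal runs around a tube in a fixed direction.

To prove this, define the inside of a loop as the side away from the other pole. If there is only one pole, use a fixed point off the drawing instead. If a closed transversal used loops, take one with minimal inside. One of its two links would lead to a loop with smaller inside, which is impossible. So only through strands occur, and (b) follows.

A chord of $B_i$ separates the two poles within its sector. Hence:

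> (c) If a vertex of a through strand has a chord in sector $i$ to a loop at $o_1$, it precedes all ends of $B_i$ on that strand. For a loop at $o_2$, it follows them all.

**Step 3: scheduling a tube.** A *schedule* consists of an index $i_0$, times that increase along each through strand, and finitely many *checkpoints* different from all vertex times. We require that:

- for $i\ne i_0$, the two ends of each chord of $B_i$ have equal times;
- the time interval of each chord of $B_{i_0}$ contains exactly one checkpoint;
- among any $k$ consecutive checkpoints, one is *free*, meaning that no chord spans it.

Each $B_i$ is entirely young or contains no young chord. Suppose first that some $B_{i_0}$ is young. Apply the Observation to the other $B_i$, with times increasing from $o_1$ to $o_2$. The time intervals of the chords of $B_{i_0}$ have increasing left ends and increasing right ends.

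Repeatedly place a checkpoint just before the right end of the first interval that has none. Every interval receives exactly one. Now delete the chords at every $k$-th checkpoint, choosing the cheapest offset as in [2]. This gives a schedule. A chord is young at only one level, so these deletions cost at most $w/k$ overall.

Suppose next that no $B_i$ is young. One chord from each $B_i$, together with subpaths of the strands, forms a simple cycle. It induces a closed transversal in the piece of level $g-1$ that contains $Y$. By (b), it runs around the tube of that piece. Being a simple closed curve, it does so exactly once.

After renumbering, and possibly exchanging the poles of $Y$, each $S_i$ and $B_i$ is therefore contained in its counterpart in that tube. The orientations agree, because $B_i$ lies to the right of $S_i$ in both. We restrict the existing schedule and delete nothing.

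**Step 4: isolating the cyclic ribbons.** If $Y$ has no tube, skip this step. Otherwise the free checkpoints divide the time axis into *blocks*, each with fewer than $k$ interior checkpoints.

Let $T_1$ be the latest time of a vertex with a chord to a loop at $o_1$. Let $T_2$ be the earliest such time for $o_2$. If there is no such vertex, use $-\infty$ or $+\infty$, respectively. For each finite $T_j$, cut the through strands at all checkpoints inside or bounding the block that contains it. The cuts divide time into *zones*, and they leave $q=O(Kk)$ cells in $Y$.

Since $B_{i_0}$ preserves order, all its chords spanning one checkpoint cross it in the same direction when traversed from $S_{i_0}$ to $S_{i_0+1}$. By (b), a closed transversal of the new cells must therefore stay in one zone. This zone contains both ends of a chord of every $B_i$.

In particular, the zone has an interior checkpoint. So it is a union of blocks and contains neither $T_1$ nor $T_2$. By (c), it cannot lie before $T_1$ or after $T_2$. Its cells thus have no chords to loops. Its bounding checkpoints are free, so no chord leaves it. These $c$ cells form a cyclic ribbon, which we set aside.

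To bound its cutwidth, cut it at every checkpoint. Each block yields at most $ck$ paths joined in the pattern of a forest: there is a chain between consecutive checkpoints, and at most one link across each checkpoint. Order the blocks consecutively, and order each block by the Observation. Restoring the cut path edges adds at most $c(k+1)$ edges to any prefix cut. The cutwidth is $O(ck)$.

**Step 5: tidying the rest.** The remaining cells have no closed transversal. We follow orbits of interval pairings, in the spirit of [1]. View each cell as a real interval. Extend each link to a homeomorphism between the convex hulls of its ends. By (a), the hulls on one side of a cell are disjoint.

Each point thus has at most one image on each side, and its orbit follows a transversal. No pair of a cell and an exit side can repeat, so an orbit has at most $2q+1$ points. The orbits of the $O(q^2)$ hull endpoints contain $O(q^3)$ points in total.

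Divide the cells into these points and the intervals between them. On each side, a part either avoids all hulls or is mapped onto one other part. The non-empty vertex sets of the parts therefore form open ribbons.

**Step 6: choosing levels.** Let $\mathcal N_g$ consist of the cells obtained from all pieces of level $g$, together with the two ends of $P$. Let $Z_g$ be the set of ignored chords that join different cells of $\mathcal N_g$. Once $Z_g$ is deleted, $\mathcal N_g$ is tidy and satisfies property 3.

Obtain level $g+1$ by refining each piece so that every atom containing an end vertex of a cell of $\mathcal N_g$ becomes a piece. By Step 1, each piece splits into $(Kk)^{O(1)}$ pieces. The new strands refine $\mathcal N_g$, so the sets $Z_g$ are pairwise disjoint. Eventually all strands are singletons.

Choose a residue class modulo $k$ whose sets $Z_g$ have total weight at most $w/k$, and delete these sets. The corresponding partitions $\mathcal N_g$, preceded by $\{V(H)\}$, are as required.

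Further deletions preserve tidiness. A ribbon that remains cyclic keeps its cutwidth bound, and open ribbons are covered by the Observation. ∎

### A.2 Making All Ribbons Thin

A chord can be long in arbitrarily many of the partitions, so we cannot afford to thin each partition independently. The next lemma charges each chord only once.

**Lemma 3.** *For the partitions of Lemma 2, one can delete chords of weight at most $2w/k$ so that every ribbon of every $\mathcal Q_i$ has at most $2^k$ cells.*

*Proof.* We give links one or two colors from $\{1,\dots,k\}$, and chords receive the colors of their link. A *run* is a sequence of consecutive colored links in a ribbon. For each partition we ensure that:

- all links are colored, except for exactly one in each cyclic ribbon;
- a run that contains $j<k$ colors in total has fewer than $2^j$ links.

There is nothing to do for $\mathcal Q_0$. A link of $\mathcal Q_{i+1}$ that is contained in a colored link of $\mathcal Q_i$ inherits its colors. A transversal of inherited links maps to a transversal of colored links of $\mathcal Q_i$. The latter never backtracks, and the colored links form paths. Hence it is a run with the same length and the same colors.

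Thus inherited runs satisfy the bound. Moreover, every cyclic ribbon of $\mathcal Q_{i+1}$ has a link that has inherited nothing, since otherwise $\mathcal Q_i$ would have arbitrarily long runs. Leave one such link uncolored, and color the remaining links one at a time.

To color a link $e$, read the maximal run on one side of it, starting next to $e$. Give $e$ a color that is missing from this run or, if none is missing, a color whose first appearance is latest. Do the same on the other side.

Consider a new run $u\,e\,v$ with $j<k$ colors. If $u$ contained the color chosen for its side, it would contain all $k$ colors. So $u$ has at most $j-1$ colors, and the same holds for $v$. The run therefore has at most $2(2^{j-1}-1)+1<2^j$ links.

A chord keeps its colors once it has received them, and it has at most two. Some color thus has weight at most $2w/k$, and we delete its chords. The surviving runs have fewer than $2^{k-1}$ links. Each ribbon consists of at most two such runs and one uncolored link, so it has at most $2^k$ cells. ∎

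### A.3 A Polylogarithmic Bound

The following lemma adapts the separator argument of [5]. Parallel edges are allowed in it.

**Lemma 4.** *Let a diagram have $n$ vertices and chord set $F_0\,\dot\cup\,F$, where $P\cup F_0$ has treewidth at most $\tau$. One can delete chords of $F$ of weight at most $w(F)/k$ so that the cutwidth becomes $O(k\tau^2\log^2n)$.*

*Proof.* Fix an integer $a\ge1$ and a vertex set $X$ with $|X|\ge2$. Let $w_X$ be the weight of the chords of $F$ inside $X$. We first split $X$ into two parts of size at most $2|X|/3$, deleting weight $O(\tau/a)\,w_X$, so that $O(\tau a)$ edges remain between the parts.

Since $P\cup F_0$ is connected, the duals of the chords in $F$ form a forest on the faces. Root each tree. Give each edge the weight of its chord as length if the chord lies inside $X$, and length $0$ otherwise.

Suppose that $w_X>0$. Put $\lambda=w_X/a^2$ and choose $\theta\in[0,\lambda)$ uniformly. Let $B$ consist of the forest edges whose half-open depth interval meets $\theta+\lambda\mathbb Z$. The expected size of $B$ is at most $a^2$, so fix $\theta$ with $|B|\le a^2$. After removing $B$, every path from a face to the root of its component has length at most $\lambda$. If $w_X=0$, this holds with $B=\emptyset$ and $\lambda=0$.

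The graph $G=P\cup F_0\cup B$ has no square grid minor of side $(\tau+1)(a+1)$. Otherwise it would have more than $a^2$ disjoint grid minors of side $\tau+1$, and one of them would avoid $B$. So $G$ has treewidth $O(\tau a)$. As its degrees are at most three, a balanced separator yields a vertex set $U$ that splits $X$ as required and is left by $O(\tau a)$ edges of $G$.

Call a face of the diagram *marked* if it is incident with one of these edges. Let $e\in F\setminus B$ leave $U$, and consider the faces below $e$ in its forest component. Each face boundary crosses the cut an even number of times. Taken together, these boundaries contain $e$ once and every other chord of $F\setminus B$ zero or two times. Hence one of the faces is marked.

All such chords $e$ thus lie on the root paths of the $O(\tau a)$ marked faces. Those inside $X$ have weight $O(\tau a\lambda)=O(\tau/a)\,w_X$, and we delete them.

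Apply this split recursively, starting with all vertices. The depth is $O(\log n)$, and sets at the same depth are disjoint. For a suitable $a=\Theta(k\tau\log n)$, the deleted weight is at most $w(F)/k$. Order the vertices as the leaves of the recursion. A prefix splits at most one set at each depth, so the cutwidth is $O(\tau a\log n)$. ∎

### A.4 Proof of Theorem 1

Let $H$ have width at most $K$. Apply Lemmas 2 and 3, and put $h=2^k$. Every ribbon now has at most $h$ cells, and hence order at most $2h$. The vertex set of each ribbon of $\mathcal Q_{i+1}$ lies in that of one ribbon of $\mathcal Q_i$.

For $i=0,\dots,\ell-1$ in turn, and for each ribbon $Y$ of $\mathcal Q_i$, form a small diagram $H_Y$ as follows. Keep one chord from each link of $\mathcal Q_{i+1}$ inside $Y$, give it the weight of the whole link, and discard all other chords. Suppress the inner vertices of $P$ without chords, except for the first vertex of each cell of $\mathcal Q_{i+1}$ in $Y$. Then $H_Y$ has $O(hS)$ vertices.

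Let $F_0$ consist of the kept chords that are long for $\mathcal Q_i$. The path of $H_Y$ together with $F_0$ arises from a minor of $Y$ by adding $O(h)$ edges and vertices. It therefore has treewidth $O(hk)$. After its deletions, Lemma 4 gives an ordering of $H_Y$ with cutwidth
$$t=O\bigl(k^3h^2\log^2(hS)\bigr).$$

Delete from $H$ every link whose representative was deleted. The chords eligible at this step are long for $\mathcal Q_{i+1}$ but not for $\mathcal Q_i$. Hence the ribbons of $\mathcal Q_0,\dots,\mathcal Q_i$ do not change, and all steps together cost at most $w/k$.

The resulting ribbons of $\mathcal Q_{i+1}$ inside $Y$ correspond to disjoint connected subgraphs of what remains of $H_Y$. Sort them by their first vertex in the ordering. An initial part of this list consists of the ribbons that meet some prefix, and at most $t$ of them extend beyond that prefix. Their union therefore has order at most $t+2ht+2h$, where the last term counts the edges leaving $Y$.

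Build $Y$ by adding these ribbons one at a time. The only ribbon of $\mathcal Q_0$ contains all vertices, and the ribbons of $\mathcal Q_\ell$ are the atoms, so this defines a hierarchy. Since $\log(hS)=O(k^2\log K)$, we have shown that deleting weight at most $5w/k$ reduces the width to
$$O(8^kk^7\log^2K)\le C\,16^k\log^2K\tag{1}$$
for an absolute constant $C$, with logarithms to base $2$.

Now let $K_j=2^{2^j}$, and use $k=2^{j-4}$ when $K=K_j$. For all $j$ above an absolute constant $j^*\ge4$, the bound (1) is
$$C\,K_j^{1/4}\,4^j\le K_j^{1/2}=K_{j-1}.$$
This step costs at most $80w/2^j$.

Let $j_0\ge j^*$ be minimal with $2^{j_0}\ge80/\varepsilon$. Start with any $j\ge j_0$ for which $H$ has width at most $K_j$, and descend to $j_0$. The total deleted weight is at most
$$\sum_{j>j_0}\frac{80w}{2^j}=\frac{80w}{2^{j_0}}\le\varepsilon w,$$
and the final width is at most $K_{j_0}=2^{O(1/\varepsilon)}$. ∎
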